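# Multi-Resource Online Allocation: Minimax-Optimal Learning from Few Samples via Gaussian Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Online resource allocation describes how limited capacities are divided among requests that arrive one at a time. We study the reward lost, relative to the optimal online policy, when the request distributions are unknown, vary arbitrarily over time, and are observed only through $N$ historical sequences.

Consider $T$ periods, a fixed number of resources of capacity at most $B$, and bounded reward-to-consumption ratios. For $1\lesssim N\lesssim B\lesssim T$, we show that the minimax regret $\mathfrak R$ satisfies

$$
\frac{\sqrt B}{N}\;\lesssim\;\mathfrak R\;\lesssim\;\frac{\sqrt B}{N}+B^{1/3}\log^3T .
$$

The bounds match up to constants when $N\le B^{1/6}/\log^3T$. The rate for larger $N$ remains open. The decay in $N$ is linear, although the optimal value can only be estimated at rate $N^{-1/2}$. No stationarity, nondegeneracy, density, or finite-type condition is needed, and the result covers network revenue management, capacitated matching, and AdWords. The algorithm splits each decision into a static choice and a correction, which reduces learning to a control problem with additive Gaussian noise.

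## 1 Introduction

Online resource allocation is a basic model of sequential decisions under capacity constraints. Its applications include airline seat control (Talluri and van Ryzin, 1998), advertising (Mehta et al., 2007), and sequential auctions (Alaei, 2014). Each request offers a menu of options, each option earns a reward and consumes resources, and a choice must be made before the next request arrives. When requests are independent with known distributions, dynamic programming gives the best attainable expected reward, denoted by $\mathrm{OPT}$.

In practice these distributions are unknown and depend on time. Demand early in a selling season may say nothing about demand late in the season, so the relevant data are a few past seasons. We measure a learner that sees $N$ past seasons by its regret

$$
\mathrm{Reg}=\mathrm{OPT}-\mathbb E[\text{reward of the learner}].
$$

This quantity isolates the cost of not knowing the distributions. We ask:

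> *How quickly does regret against the optimal online policy decrease with the number of historical sequences?*

Existing results leave a gap. One line of work compares the learner with the hindsight optimum or a fluid relaxation, often using a single sample (Azar et al., 2014; Balseiro et al., 2023; Ghuge et al., 2025). These benchmarks can exceed $\mathrm{OPT}$ by order $\sqrt B$, so they cannot certify worst-case regret $o(\sqrt B)$ for any $N$. A second line compares directly with $\mathrm{OPT}$. Its general bounds need a number of sequences that grows linearly in $T$ (Guo et al., 2021), and the horizon-free bound of Jin et al. (2024) concerns a single item.

### 1.1 Our contributions

For a fixed number $m$ of resources and $T\ge 2mB$, we prove

$$
\mathfrak R\asymp \frac{\sqrt B}{N}\qquad\text{whenever}\qquad 8(m+1)\le N\le \frac{B^{1/6}}{\log^3(eT)}. \tag{1}
$$

Within this range, regret $\alpha\sqrt B$ therefore takes $\Theta(1/\alpha)$ sequences.

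**Upper bound for arbitrary request distributions.** Theorem 2 gives regret $O(\sqrt B/N+B^{1/3}\log^3T)$. Its leading term has no logarithm and no dependence on $T$. To our knowledge, it is the first general multi-resource guarantee below the $\sqrt B$ scale with a number of sequences that does not grow with the horizon.

**Minimax lower bound.** Theorem 1 shows that every learner has regret $\Omega(m\sqrt B/N)$ on some instance.

**Learning is easier than evaluation.** Suppose that $B$ unit-size requests each have reward one with an unknown probability $p$, and reward zero otherwise. Then $\mathrm{OPT}=Bp$ can only be estimated to accuracy of order $\sqrt{B/N}$. Thus (1) cannot be proved by bounding the estimation error of policy values.

**Table 1.** Bounds on regret against $\mathrm{OPT}$. Logarithms and dependence on $m$ and on the reward-to-consumption ratio are omitted.

| Setting | Sequences | Regret | Reference |
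|---|---|---|---|
| One item | $N$ | $N^{-1/2}$ | Jin et al. (2024) |
| One resource, unit sizes | 1 | $\sqrt B$ | Azar et al. (2014) |
| General menus | 1 | $B^{1-\Omega(1)}$ | Ghuge et al. (2025) |
| At most $J$ possible menus per period | $N$ | $B\sqrt{TJ/N}$ | Guo et al. (2021) |
| General menus | $N$ | $\sqrt B/N+B^{1/3}$ | **Theorem 2** |
| Lower bound | $N$ | $\sqrt B/N$ | **Theorem 1** |

### 1.2 Related work

**Allocation from samples.** Besides the papers above, Jiang et al. (2025) study nonstationary allocation with inaccurate priors. Feng et al. (2026) and Faw et al. (2026) study allocation from one or few samples.

**Benchmarks and fast rates.** Constant regret is possible for stationary arrivals with finitely many known types (Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). There the hindsight optimum is close to $\mathrm{OPT}$. Papadimitriou et al. (2021) study the computational problem of approximating the optimal online policy when distributions are known.

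**Techniques.** Our tracking rule adapts the self-balancing walk of Alweiss et al. (2021). Planning at review times in a Gaussian model goes back to Brownian control methods such as Harrison (1996). We choose review times by determinant growth, as in Abbasi-Yadkori et al. (2011), and our Gaussian approximation is a replacement argument related to that of Zhai (2018). Yang et al. (2026) analyze robust Markov decision processes by separating a simple *anchor* from a remainder controlled by the anchor's *defect*. We use that device and terminology, with a static policy in place of their Bellman supersolution.

### 1.3 Paper organization and notation

Section 2 defines the problem, Section 3 states the lower bound, and Section 4 gives the algorithm and its guarantee. Section 5 lists open questions. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\preceq$ for the positive semidefinite order. Sums of sets are Minkowski sums. From Section 2 on, $\lesssim$ and $O(\cdot)$ hide only universal constants. The Hellinger distance is defined by $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

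## 2 Problem formulation

### 2.1 Online resource allocation

There are $T\ge2$ periods and $m$ resources with capacities $B_1,\dots,B_m\le B$, where $B\ge1$. In period $t$, a menu $X_t$ arrives. It is a finite set of options $(r,a)\in[0,1]\times[0,1]^m$ that includes the null option $(0,0)$. Menus are independent, and their distributions are otherwise arbitrary.

A policy sees $X_t$, selects an option, earns $r$, and consumes $a$. Its total consumption must respect every capacity. We let $\mathrm{OPT}$ be the largest expected reward of an online policy that knows the distributions.

**Sampling model and the goal.** The learner knows $T$ and the capacities, and receives $N$ independent copies $X^{(1)},\dots,X^{(N)}$ of the menu sequence. Its expected reward averages over these copies, the live sequence $X$, and its own randomness.

### 2.2 Assumption and key parameters

**Assumption 1.** For a known $\Lambda\ge1$, every non-null option consumes some resource and satisfies $r\le\Lambda a_i$ whenever $a_i>0$.

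The assumption holds with $\Lambda=1$ whenever consumptions are zero or one, as in network revenue management and capacitated matching. It also holds with $\Lambda=1$ for AdWords. We let $\mathfrak R$ be the minimax regret over instances satisfying it, and define

$$
d=m+1,\qquad S=2\Lambda B,\qquad \iota=d\log(eT).
$$

### 2.3 A penalized formulation

Identify an option with $z=(r,a)/\sqrt d$, so that $|z|\le1$. Define

$$
g(y)=\frac1{\Lambda\sqrt d}\Big(y_0-\Lambda\sum_{i=1}^m\big(y_i-B_i/\sqrt d\big)_+\Big).
$$

This function is concave and 1-Lipschitz. In the *penalized problem*, a policy selects $z_t\in X_t$ without constraints and receives $g(\sum_tz_t)$. Let $G^\star$ be the optimal online value of that problem.

**Proposition 1.** We have $\mathrm{OPT}\le\Lambda d\,G^\star$. Moreover, if each selected option that does not fit is replaced by the null option, the resulting feasible reward is at least $\Lambda d\,g(\sum_tz_t)-\Lambda m$.

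It therefore suffices to learn in the penalized problem.

## 3 Minimax regret lower bound

**Theorem 1.** Let $B$ be an integer, $T\ge2mB$, and $1\le N\le B/256$. For every learner, some instance with $\Lambda=1$ and all capacities equal to $B$ has

$$
\mathrm{Reg}\gtrsim \frac{m\sqrt B}{N}.
$$

In the hard instance, the learner must reserve capacity for a later demand with standard deviation of order $\sqrt B$. It misjudges the mean of that demand by order $\sqrt{B/N}$, and a reservation error $h$ costs order $h^2/\sqrt B$. The proof is in Appendix B.

## 4 The Gaussian reduction

### 4.1 Motivation for a reduction to additive control

A policy affects both the mean and the noise of its consumption. This makes the effect of sampling error on the dynamic program hard to analyze directly.

We instead write every decision as the choice of a static *anchor* policy plus a correction. The anchor's choices do not depend on past decisions. Over a block of periods, the total correction can be steered almost exactly to a prescribed value, provided that we first shrink that value by a factor $1-\varepsilon$.

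Shrinking the corrections amounts to mixing the policy with the anchor. By concavity, this costs only $\varepsilon$ times the anchor's suboptimality, which we call its *defect*. What remains is a problem with deterministic controls and additive noise.

### 4.2 Components of the algorithm

For a sufficiently large universal constant $C_1$, set

$$
\varepsilon=S^{-1/6},\quad \sigma=S^{1/4},\quad \tau=S^{1/3},\quad
\rho=\frac{C_1\iota}{\varepsilon},\quad \eta=\frac{\varepsilon}{2\rho},\quad n=N-4 .
$$

**Projection rules.** Let $\phi_q(X)$ be the Euclidean projection of $q\in\mathbb R^d$ onto $\operatorname{conv}X$. A *draw from rule $q$* is a random element of $X$ with mean $\phi_q(X)$, generated with fresh randomness. Fix a $1/T$-net $\mathcal Q$ of the ball of radius $T$ with at most $(3T^2)^d$ points.

To *fit* a concave 1-Lipschitz function $f$ on menus $(X_t)_{t\in I}$, maximize

$$
f\Big(\sum_{t\in I}z_t\Big)-\frac1{2T}\sum_{t\in I}|z_t|^2
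\quad\text{over } z_t\in\operatorname{conv}X_t. \tag{2}
$$

The first-order conditions give $z_t=\phi_{Tp}(X_t)$ for some supergradient $p$ of $f$. The fit returns a point $q\in\mathcal Q$ nearest to $Tp$. Projections are 1-Lipschitz, so rounding to $\mathcal Q$ moves the sum by at most one. Hence

$$
f\Big(\sum_{t\in I}\phi_q(X_t)\Big)\ge\max_{z_t\in\operatorname{conv}X_t}f\Big(\sum_{t\in I}z_t\Big)-\frac32. \tag{3}
$$

**Anchor.** Fit $g$ on $X^{(1)}$ to obtain $\bar q$. Let $\bar z_t$ be a draw from rule $\bar q$ on the live menu $X_t$. For $j\ge2$, let $\bar z_t^{(j)}$ be such a draw on $X_t^{(j)}$.

**Blocks.** Define

$$
\widehat\Sigma_t=\tfrac12(\bar z_t^{(2)}-\bar z_t^{(3)})(\bar z_t^{(2)}-\bar z_t^{(3)})^\top,
\qquad M_t=\tau^2I+\sum_{s\ge t}\widehat\Sigma_s .
$$

Build blocks backward from $e=T+1$. Take the longest interval $[s,e)$ with $M_s\preceq(1+\varepsilon)M_e$, then continue with $e=s$. Call the blocks $I_1,\dots,I_K$ in chronological order, and put

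$$
\Omega_b=\sigma^2I+\sum_{t\in I_b}\widehat\Sigma_t,\qquad \Omega=\sum_b\Omega_b,\qquad \Omega_{>b}=\sum_{b'>b}\Omega_{b'} .
$$

**Controls and tracking.** The control set of block $b$ is

$$
\mathcal U_b=(1-\varepsilon)U_b,\qquad U_b=\sum_{t\in I_b}\big(\operatorname{conv}X_t^{(4)}-\bar z_t^{(4)}\big).
$$

To execute a control $(1-\varepsilon)x$ with $x\in U_b$, fit $f(y)=-|y-x-\sum_{t\in I_b}\bar z^{(4)}_t|$ on $(X_t^{(4)})_{t\in I_b}$ to obtain $q$. Put $v_t'=\phi_q(X_t^{(4)})-\bar z_t^{(4)}$. By (3), $|\sum_{t\in I_b}v_t'-x|\le3/2$.

The *tracker* starts the block with error $\delta=0$. In period $t$, it draws $\tilde z_t$ from rule $q$ on $X_t$ and sets $v_t=\tilde z_t-\bar z_t$. It selects $z_t=\tilde z_t$ with probability

$$
\pi_t=1-\varepsilon-\eta\langle\delta_{t-1},v_t\rangle,
$$

and selects $z_t=\bar z_t$ otherwise. It then updates

$$
\delta_t=\delta_{t-1}+(z_t-\bar z_t)-(1-\varepsilon)v_t' .
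$$

If $|\delta_t|>\rho$, the tracker *fails* and follows the anchor for the rest of the block. Before failure, $\pi_t\in[1-2\varepsilon,1]$.

**Planner.** For a standard Gaussian vector $\gamma$, define

$$
(\mathsf P_Af)(y)=\mathbb Ef(y+A^{1/2}\gamma),\qquad (\mathsf M_bf)(y)=\max_{u\in\mathcal U_b}f(y+u).
$$

With $A_b=(1+1/n)\Omega_b$, let $V_{K+1}=g$ and $V_b=\mathsf M_b\mathsf P_{A_b}V_{b+1}$. Both operators preserve concavity and the 1-Lipschitz property.

The planner's inputs are smoothed block sums of the anchor,

$$
w_b=\sum_{t\in I_b}\bar z_t+\sigma\gamma_b,\qquad
\hat w_b=\frac1n\sum_{j=5}^N\sum_{t\in I_b}\bar z_t^{(j)}+\frac{\sigma}{\sqrt n}\gamma_b',
$$

where the $\gamma_b$ and $\gamma_b'$ are independent standard Gaussian vectors. It maintains a forecast $y_b$ of the final total:

$$
y_1=\sum_b\hat w_b,\qquad
u_b\in\arg\max_{u\in\mathcal U_b}(\mathsf P_{A_b}V_{b+1})(y_b+u),\qquad
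y_{b+1}=y_b+u_b+w_b-\hat w_b. \tag{4}
$$

Ties are broken by a fixed measurable rule.

### 4.3 The algorithm and its guarantee

> **Algorithm 1.** Let $C_0$ be a sufficiently large universal constant.
>
> 1. **Fit the anchor.** If $S<C_0\iota^{15}$, follow it in every period and skip steps 2 and 3.
> 2. **Plan.** Construct the blocks, the control sets, and $V_1,\dots,V_K$.
> 3. **Execute.** Before block $b$, choose $u_b$ by (4). Execute it with the tracker, then update the forecast.
>
> Any selected option that does not fit is replaced by the null option. The internal updates use the options selected before this replacement.

**Theorem 2.** Under Assumption 1, if $N\ge8d$, then Algorithm 1 satisfies

$$
\mathrm{Reg}\lesssim\Lambda d\left(\frac{d\sqrt{\Lambda B}}{N}+\iota^3(\Lambda B)^{1/3}\right).
$$

For every $N\ge1$, the anchor alone satisfies $\mathrm{Reg}\lesssim\Lambda d(\sqrt{\iota\Lambda B}+\iota)$.

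Theorems 1 and 2 together give (1).

**General concave objectives.** In the penalized problem, the form of $g$ is used only to bound the anchor's second moments in Lemma 1. For arbitrary finite menus in the unit ball and any concave 1-Lipschitz $g$, those moments sum to at most $T$. The same proof with $S=T$ then gives regret $O(d\sqrt T/N+\iota^3T^{1/3})$. This covers the concave-objective problem of Agrawal and Devanur (2015) with nonstationary arrivals.

**Analysis overview.** The proof makes three comparisons.

First, any online policy can be imitated by controls in $\mathcal U_b$ that see the current block's noise in advance. This costs about $\varepsilon\sqrt S+K/\varepsilon$.

Second, each block carries at most a $2\varepsilon$ fraction of the remaining regularized covariance in every direction. Seeing one block ahead is therefore worth no more than shrinking all noise by a factor $1-O(\varepsilon)$. About $1/\varepsilon$ blocks suffice, and balancing these costs gives the term $S^{1/3}$.

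Third, the initial forecast has an error $D$ of size $\sqrt{S/N}$. We compare the true model with its reflection about the forecast. The first-order changes in likelihood cancel, and concavity of $V_1$ bounds the value in the reflected model. Only a second-order loss, of size $d\sqrt S/N$, remains.

## 5 Discussion

We determined the minimax regret of multi-resource allocation in the range (1). Three questions remain. First, we do not know whether the rate $\sqrt B/N$ persists for $N$ beyond $B^{1/6}$, since we have no lower bound matching the term $B^{1/3}$. Second, the leading term of our upper bound grows as $m^2$, while the lower bound grows as $m$. Third, the result is statistical: the planner solves a dynamic program in dimension $m+1$, and we make no claim of efficiency as $m$ grows.

## Appendix A. Proof of Proposition 1

The quantity $\Lambda d\,g(\sum_tz_t)$ equals total reward minus $\Lambda$ times the total excess consumption. Feasible policies pay no penalty, which proves the first claim.

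For the second, charge each discarded option to a resource on which it does not fit. Let $c_i$ be the total selected consumption of resource $i$. If any option is charged to $i$, then the retained options consume more than $B_i-1$ of it. The options charged to $i$ therefore request at most $(c_i-B_i)_++1$ of resource $i$. By Assumption 1, their total reward is at most $\Lambda$ times this amount. Summing over $i$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

**Step 1: The instances.** Give each resource its own $2B$ consecutive periods, and make all other menus null. Each of the first $B$ periods offers reward $1/2$ for one unit. Each of the next $B$ periods offers reward one for one unit with probability $p$, and is null otherwise.

Let $Z\sim\mathrm{Bin}(B,p)$ count the later requests. A policy that keeps $x$ units for them earns from this resource at most

$$
\frac{B-x}2+\mathbb E\min\{x,Z\}=\frac{B+\mathbb EZ-\mathbb E|Z-x|}{2},
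$$

and this value is attainable. Set

$$
x_0=\lfloor B/2\rfloor,\qquad h=\Big\lfloor\tfrac18\sqrt{B/N}\Big\rfloor\ge2,\qquad p_\pm=\frac{x_0\pm h}{B}.
$$

**Step 2: The cost of a wrong reservation.** Under either parameter, the mean $k=Bp$ is an integer and hence a median of $Z$. Stirling's formula gives $\mathbb P(Z=k+j)\gtrsim B^{-1/2}$ for $|j|\le\sqrt B/8$. For $x\ge k+h$, convexity and the median property yield

$$
\mathbb E|Z-x|-\mathbb E|Z-k|\ge2\sum_{j=1}^{h-1}(h-j)\,\mathbb P(Z=k+j)\gtrsim\frac{h^2}{\sqrt B}\gtrsim\frac{\sqrt B}N .
$$

The case $x\le k-h$ is symmetric. This loss is thus incurred under $p_-$ if $x\ge x_0$, and under $p_+$ if $x<x_0$.

**Step 3: Testing.** Choose each resource's parameter independently and uniformly from $\{p_-,p_+\}$. When the reservation is made, only the $NB$ historical Bernoulli variables of that resource carry information about its parameter. The Kullback–Leibler divergence between their two laws is at most

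$$
NB\,\frac{(2h/B)^2}{p_-(1-p_-)}\le\frac{20Nh^2}B\le\frac5{16}.
$$

By Pinsker's inequality, the reservation falls on the wrong side of $x_0$ with probability at least $1/4$. Summing over resources proves the theorem. ∎

## Appendix C. Proofs for the upper bound

### C.1 Supporting lemmas

Given $\bar q$, let $\bar g=\mathbb E[g(\sum_t\bar z_t)\mid\bar q]$. The anchor is an online policy, so its defect $G^\star-\bar g$ is nonnegative.

**Lemma 1 (Anchor).** We have $\mathbb E[G^\star-\bar g]\lesssim\sqrt{\iota S}+\iota$. With probability at least $1-T^{-2}$, we also have $\sum_t\mathbb E[|\bar z_t|^2\mid\bar q]\lesssim S+\iota$.

For the remaining lemmas, assume $S\ge C_0\iota^{15}$ and condition on $\bar q$. Let $\mu_b$ and $\Sigma_b$ be the mean and covariance of $\sum_{t\in I_b}\bar z_t$ given the blocks, and let $\mu=\sum_b\mu_b$.

**Lemma 2 (Blocks and Gaussian approximation).** The blocks satisfy $K\lesssim\iota/\varepsilon$ and

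$$
\Omega_b\preceq2\varepsilon(\tau^2I+\Omega_{>b}). \tag{5}
$$

With probability at least $1-T^{-2}$ over the second and third sequences and their draws, every block satisfies $\frac12\Omega_b\preceq\Sigma_b+\sigma^2I\preceq2\Omega_b$ and

$$
\mathsf H\big(\mathrm{Law}(w_b),\mathcal N(\mu_b,\Omega_b)\big)+
\mathsf H\big(\mathrm{Law}(\hat w_b),\mathcal N(\mu_b,\Omega_b/n)\big)\lesssim\frac{\iota}{\sigma}. \tag{6}
$$

The laws in (6) are conditional on those sequences and draws.

**Lemma 3 (Tracking).** Given the blocks, the following hold for every $b$ with probability at least $1-T^{-2}$.

(a) For every $u\in\mathcal U_b$, the tracker achieves $|\sum_{t\in I_b}(z_t-\bar z_t)-u|\le\rho+2$.

(b) Let $Z_b=\sum_{t\in I_b}(\operatorname{conv}X_t-\bar z_t)$. Every point of $(1-\varepsilon)^2Z_b$ is within distance $\rho+2$ of $\mathcal U_b$.

Next consider matrices $R_0\succeq\dots\succeq R_K\succeq R_{K+1}=0$. Define

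$$
f_{K+1}=g,\qquad f_b=\mathsf M_b\mathsf P_{R_b-R_{b+1}}f_{b+1},\qquad \mathcal V[R]=f_0,
$$

where $\mathsf M_0$ is the identity. This is the value of a Gaussian control problem with total noise covariance $R_0$, of which $R_b$ is still unobserved when control $b$ is chosen.

**Lemma 4 (Information ordering).** If $R_b\preceq R_b'$ for all $b$, then $\mathcal V[R]\ge\mathcal V[R']$ pointwise.

**Lemma 5 (Learning in the Gaussian model).** Fix the control sets and the matrices $\Omega_b$, and let $n\ge4d$. Run (4) on independent inputs $w_b\sim\mathcal N(\mu_b,\Omega_b)$ and $\hat w_b\sim\mathcal N(\mu_b,\Omega_b/n)$. Then

$$
\mathbb Eg(y_{K+1})\ge V_1(\mu)-O\Big(\frac dn\sqrt{\operatorname{tr}\Omega}\Big),
\qquad
\|g(y_{K+1})-V_1(\mu)\|_2\lesssim\sqrt{\operatorname{tr}\Omega}.
$$

We also use two elementary facts. First, write $e_b=w_b-\hat w_b$. For any inputs, (4) gives $y_{K+1}=\sum_b(u_b+w_b)$ and

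$$
g(y_{K+1})-V_1(y_1)=\sum_b\Delta_b,\qquad |\Delta_b|\le|e_b|+\sqrt{\operatorname{tr}A_b}, \tag{7}
$$

where $\Delta_b=V_{b+1}(y_b+u_b+e_b)-(\mathsf P_{A_b}V_{b+1})(y_b+u_b)$.

Second, factoring $dP-dQ$ and applying Cauchy–Schwarz gives, with $\mathsf H=\mathsf H(P,Q)$,

$$
|\mathbb E_Pf-\mathbb E_Qf|\le\min\Big\{\mathsf H\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big),\;\;2\mathsf H\|f\|_{L^2(Q)}+\mathsf H^2\|f\|_\infty\Big\}. \tag{8}
$$

### C.2 Proof of Theorem 2

Lemma 1 and Proposition 1 give the claim about the anchor. If $S<C_0\iota^{15}$, then $\sqrt{\iota S}+\iota\lesssim\iota^3S^{1/3}$, so the main claim follows as well. Assume from now on that $S\ge C_0\iota^{15}$, and write $\Xi=\iota^3S^{1/3}$.

**Step 1: Conditioning.** Condition on the first three sequences and their draws, on the events of Lemmas 1 and 2. Since $dK\sigma^2\lesssim S$,

$$
\operatorname{tr}\Omega\lesssim S,\qquad \sum_b\sqrt{\operatorname{tr}\Omega_b}\lesssim\sqrt{KS}.
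$$

The parameter choices also give

$$
K\rho+\sigma\sqrt{dK}+\tau\sqrt d+\varepsilon\sqrt{\iota S}+\frac{\iota\sqrt{KS}}{\sigma}+K^2\lesssim\Xi. \tag{9}
$$

The $2K$ inputs $w_b,\hat w_b$ are mutually independent and independent of the control sets. Expectations of value functions below are over those sets. The exceptional event of Lemma 3 costs $O(1)$, since corrections and controls have total norm $O(T)$.

**Step 2: Bounding the optimal policy by additive control.** Let $z_t^\star$ be the selections of an optimal policy for the penalized problem. Put $\zeta_b=\sum_{t\in I_b}(z_t^\star-\bar z_t)\in Z_b$. By concavity,

$$
\mathbb Eg\Big(\sum_t\bar z_t+(1-\varepsilon)^2\sum_b\zeta_b\Big)\ge G^\star-2\varepsilon(G^\star-\bar g).
$$

Let $u_b^\star$ be the projection of $(1-\varepsilon)^2\zeta_b$ onto $\mathcal U_b$. Lemma 3(b), the bound $\mathbb E|\sigma\sum_b\gamma_b|\le\sigma\sqrt{dK}$, and (9) give

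$$
\mathbb Eg\Big(\sum_b(w_b+u_b^\star)\Big)\ge G^\star-2\varepsilon(G^\star-\bar g)-O(\Xi).
$$

The inputs $w_{b+1},\dots,w_K$ are independent of the history through block $b$, which determines $u_b^\star$. Backward induction therefore bounds the left side by

$$
\mathbb E\,(\widetilde{\mathsf P}_1\mathsf M_1\cdots\widetilde{\mathsf P}_K\mathsf M_Kg)(0),
\qquad\text{where } (\widetilde{\mathsf P}_bf)(y)=\mathbb Ef(y+w_b).
$$

Now replace the law of each $w_b$ by $\mathcal N(\mu_b,\Omega_b)$. For a 1-Lipschitz $f$, apply (6) and the first bound in (8) to $f(y+\cdot)-f(y+\mu_b)$. The change in $\widetilde{\mathsf P}_bf$ is $O(\iota\sqrt{\operatorname{tr}\Omega_b}/\sigma)$, uniformly in $y$. All the operators are nonexpansive in the supremum norm, so these errors sum to $O(\Xi)$.

The operators also commute with translations, so the means can be moved to the starting point. Finally, replacing $g$ by $\mathsf P_{\tau^2I}g$ costs at most $\tau\sqrt d$. With $R_b'=\tau^2I+\Omega_{>b}$ for $0\le b\le K$, we obtain

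$$
\mathbb E\,\mathcal V[R'](\mu)\ge G^\star-2\varepsilon(G^\star-\bar g)-O(\Xi). \tag{10}
$$

**Step 3: Removing the lookahead.** Let $R_0=\Omega$ and $R_b=\Omega_b+\Omega_{>b}$ for $1\le b\le K$. Then $V_1=\mathcal V[(1+1/n)R]$. By (5), $R_b\preceq(1+2\varepsilon)R_b'$, so Lemma 4 gives

$$
\mathcal V\big[R/(1+2\varepsilon)\big]\ge\mathcal V[R'].
$$

For $\theta>0$, the value $\mathcal V[\theta^2R](y)$ is the supremum of $\mathbb Eg(y+\sum_bu_b+\theta\sum_b\xi_b)$. Here the $\xi_b\sim\mathcal N(0,\Omega_b)$ are independent, and $u_b\in\mathcal U_b$ may depend on $\xi_1,\dots,\xi_{b-1}$. The class of controls does not depend on $\theta$, so the value is $\sqrt{\operatorname{tr}\Omega}$-Lipschitz in $\theta$. Consequently,

$$
V_1(\mu)\ge\mathcal V[R'](\mu)-O\big((1/n+\varepsilon)\sqrt S\big). \tag{11}
$$

**Step 4: The learner's payoff.** Fix the control sets. Let $P$ be the actual joint law of the inputs, and let $Q$ be their law in Lemma 5. Squared Hellinger distance is subadditive over products, so (6) gives

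$$
\mathsf H^2(P,Q)\lesssim K\iota^2/\sigma^2\lesssim\iota^3S^{-1/3}.
$$

Regard $f=g(y_{K+1})-V_1(\mu)$ as a function of the inputs. Independent centered vectors $\xi_i$ of norm at most two satisfy $\mathbb E|\sum_i\xi_i|^4\le3v^2+4v$, where $v=\sum_i\mathbb E|\xi_i|^2$. Hence, under both laws, $w_b-\mu_b$ and $\hat w_b-\mu_b$ have $L^4$ norm $O(\sqrt{\operatorname{tr}\Omega_b})$. By (7), $\|f\|_4\lesssim\sqrt{KS}$ under both laws.

Clip $f$ to $[-S^{2/3},S^{2/3}]$. This changes each expectation by at most $\mathbb Ef^4/S^2\lesssim K^2$. Lemma 5 gives $\|f\|_{L^2(Q)}\lesssim\sqrt S$, so the second bound in (8) yields

$$
|\mathbb E_Pf-\mathbb E_Qf|\lesssim K^2+\mathsf H\sqrt S+\mathsf H^2S^{2/3}\lesssim\Xi.
$$

Lemma 5 also bounds $\mathbb E_Qf$ from below. After averaging over the control sets, Lemma 3(a) gives $\mathbb E|\sum_tz_t-y_{K+1}|\lesssim K\rho+\sigma\sqrt{dK}$. Therefore

$$
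\mathbb Eg\Big(\sum_tz_t\Big)\ge\mathbb EV_1(\mu)-O\big(d\sqrt S/n+\Xi\big). \tag{12}
$$

**Step 5: Putting the bounds together.** Combine (10), (11), and (12), and remove the conditioning. Any two penalized payoffs differ by at most $2T$, so the exceptional events cost $O(1)$. Lemma 1 gives $\varepsilon\,\mathbb E[G^\star-\bar g]\lesssim\Xi$. Since $n\ge N/2$,

$$
G^\star-\mathbb Eg\Big(\sum_tz_t\Big)\lesssim\frac{d\sqrt S}N+\iota^3S^{1/3}.
$$

Proposition 1 completes the proof. ∎

### C.3 Proofs of auxiliary lemmas

#### C.3.1 Proof of Lemma 1

Let $\lambda(y)=\sum_iy_i/\sqrt d$, a linear 1-Lipschitz function. Every $z\in\operatorname{conv}X_t$ has coordinates in $[0,1/\sqrt d]$, so $|z|^2\le\lambda(z)$.

The maximizer of (2) with $f=g$ respects all capacities. Indeed, suppose that it exceeds capacity $i$. Move a small weight from an option that uses $i$ to the null option. By Assumption 1 this does not decrease $g$, and it strictly decreases the quadratic term, a contradiction.

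The maximizer thus has total consumption at most $mB$ and total reward at most $\Lambda mB$. Writing $Y(q)=\sum_t\phi_q(X_t^{(1)})$, we get $\lambda(Y(\bar q))\le S+1$.

Let $\bar Y(q)=\mathbb EY(q)$ for fixed $q$. In any unit direction, $Y(q)$ has variance at most $\lambda(\bar Y(q))$. Apply Bernstein's inequality and a union bound over $\mathcal Q$ and a $1/2$-net of the unit sphere. With probability at least $1-T^{-2}$,

$$
|Y(q)-\bar Y(q)|\lesssim\sqrt{\iota\,\lambda(\bar Y(q))}+\iota\qquad\text{for all }q\in\mathcal Q.
$$

At $q=\bar q$, this implies $\lambda(\bar Y(\bar q))\lesssim S+\iota$, which proves the second-moment bound. On the same event,

$$
\bar g\ge g(\bar Y(\bar q))-O(\sqrt{S+\iota})\ge g(Y(\bar q))-O(\sqrt{\iota S}+\iota).
$$

By (3), $g(Y(\bar q))+3/2$ is at least the hindsight optimum on $X^{(1)}$. The expected hindsight optimum is at least $G^\star$, and the exceptional event costs $O(1)$. ∎

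#### C.3.2 Proof of Lemma 2

**Step 1: The blocks.** Each block is nonempty because $\widehat\Sigma_t\preceq2I\preceq\varepsilon\tau^2I$. If $[s,e)$ is a block with $s>1$, maximality gives $\det M_{s-1}>(1+\varepsilon)\det M_e$. Every two consecutive blocks therefore multiply the determinant by at least $1+\varepsilon$. Since $\det M_1/\det M_{T+1}\le(1+2T)^d$, we obtain $K\lesssim\iota/\varepsilon$. Inequality (5) follows from the definition of a block and the identity $\sigma^2=\varepsilon\tau^2$.

**Step 2: Covariance estimation.** For an interval $I$, let $\widehat\Sigma_I=\sum_{t\in I}\widehat\Sigma_t$. Its mean $\Sigma_I$ is the covariance of $\sum_{t\in I}\bar z_t$. For a unit vector $x$, the summands of $x^\top\widehat\Sigma_Ix$ are independent and lie in $[0,2]$.

Apply Bernstein's inequality over all intervals and a $1/T$-net of the sphere. With probability at least $1-T^{-2}$, for all $I$ and all unit $x$,

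$$
|x^\top(\widehat\Sigma_I-\Sigma_I)x|\lesssim\sqrt{\iota\,x^\top\Sigma_Ix}+\iota\lesssim\frac{\sqrt\iota}{\sigma}\,x^\top(\Sigma_I+\sigma^2I)x .
$$

For large $C_0$, this gives the factor-two comparison. It also bounds the Kullback–Leibler divergence between $\mathcal N(0,\Omega_b)$ and $\mathcal N(0,\Sigma_b+\sigma^2I)$ by $O(d\iota/\sigma^2)$. Their Hellinger distance is therefore $O(\iota/\sigma)$.

**Step 3: A smoothed central limit theorem.** Let $\xi_1,\dots,\xi_k$ be independent centered vectors with $|\xi_i|\le2$ and covariances $\Gamma_i$. We claim that, for $s\ge4$,

$$
\mathsf H\Big(\mathrm{Law}\big(\textstyle\sum_i\xi_i+s\gamma\big),\;\mathcal N\big(0,\sum_i\Gamma_i+s^2I\big)\Big)\lesssim\dfrac{d\log(1+4k/s^2)}{s}. \tag{13}
$$

Replace $\xi_k,\dots,\xi_1$ one at a time by Gaussian vectors with the same covariances. When $\xi_i$ is replaced, the sum already contains Gaussian noise with covariance $Q_i=s^2I+\sum_{j>i}\Gamma_j$. Put

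$$
x=Q_i^{-1/2}\xi_i,\qquad J_i=\operatorname{Cov}(x),\qquad x'\sim\mathcal N(0,J_i).
$$

Then $|x|\le2/s$ and $\operatorname{tr}J_i\le4/s^2\le1/4$. By data processing, this replacement costs at most the Hellinger distance between the laws of $x+\gamma$ and $x'+\gamma$.

Relative to the standard Gaussian measure, these laws have densities $p=\mathbb E\psi_x$ and $p'=\mathbb E\psi_{x'}$, where $\psi_x(y)=e^{\langle x,y\rangle-|x|^2/2}$. The degree-$j$ Hermite component of $\psi_x$ is a homogeneous polynomial of degree $j$ in $x$, and its squared norm is $|x|^{2j}/j!$. The components of degree at most two cancel in $p-p'$, because $x$ and $x'$ share their first two moments. Thus

$$
\|p-p'\|_2\le\mathbb E\big[|x|^3e^{|x|^2/2}\big]+\mathbb E\big[|x'|^3e^{|x'|^2/2}\big]\lesssim\frac{\operatorname{tr}J_i}{s}.
$$

For the second term we used Cauchy–Schwarz, $\mathbb E|x'|^6\lesssim(\operatorname{tr}J_i)^3$, and $\mathbb Ee^{|x'|^2}\le\sqrt2$. Moreover, $p'\ge\det(I+J_i)^{-1/2}\ge1/2$, so $\|\sqrt p-\sqrt{p'}\|_2\le\sqrt2\|p-p'\|_2$. Finally,

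$$
\sum_i\operatorname{tr}J_i\le2\sum_i\log\det(I+J_i)=2\log\frac{\det Q_0}{\det Q_k}\le2d\log(1+4k/s^2).
$$

The triangle inequality proves (13).

Apply (13) to $w_b-\mu_b$ with $(k,s)=(|I_b|,\sigma)$, and to $n(\hat w_b-\mu_b)$ with $(k,s)=(n|I_b|,\sigma\sqrt n)$. Together with Step 2, this proves (6). ∎

#### C.3.3 Proof of Lemma 3

Generate the tracker's random choices from uniform variables shared across all $q\in\mathcal Q$. Fix a block and a rule $q$.

The vectors $v_t$ and $v_t'$ have norm at most two, and they are independent of each other and of the past. Also, $v_t'$ has the law of $\mathbb E[v_t\mid X_t,\bar z_t]$. For any $\theta$, the variables $x=\langle\theta,v_t\rangle$ and $x'=\langle\theta,v_t'\rangle$ therefore satisfy

$$
\mathbb Ex'=\mathbb Ex,\qquad\mathbb Ex'^2\le\mathbb Ex^2. \tag{14}
$$

**Step 1: An invariant moment bound.** Let $E_t$ be the event that the tracker has not failed before period $t$. We show by induction that

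$$
\mathbb E\big[e^{\langle\theta,\delta_t\rangle}\mathbf 1_{E_t}\big]\le e^{4|\theta|^2/\eta}\qquad\text{for all }|\theta|\le1/20. \tag{15}
$$

This holds at the start of the block. Let $\chi_t$ be the Bernoulli variable that decides whether to select $\tilde z_t$. On $E_t$,

$$
\delta_t=(I-\eta v_tv_t^\top)\delta_{t-1}+(\chi_t-\pi_t)v_t+(1-\varepsilon)(v_t-v_t').
$$

By Hoeffding's lemma, averaging over $\chi_t$ contributes a factor of at most $e^{x^2/8}$. Since $\eta|v_t|^2\le1$, the vector $\theta'=(I-\eta v_tv_t^\top)\theta$ satisfies $|\theta'|^2\le|\theta|^2-\eta x^2$.

Condition on $(v_t,v_t')$, use $E_t\subseteq E_{t-1}$, and apply the induction hypothesis at $\theta'$. The left side of (15) is then at most

$$
e^{4|\theta|^2/\eta}\;\mathbb Ee^{(1-\varepsilon)x-31x^2/8}\;\mathbb Ee^{-(1-\varepsilon)x'} .
$$

We have $|x|,|x'|\le1/10$, and $e^y\le1+y+y^2$ for $|y|\le1$. The last two factors are thus at most

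$$
1+(1-\varepsilon)\mathbb Ex-\mathbb Ex^2\qquad\text{and}\qquad1-(1-\varepsilon)\mathbb Ex'+\mathbb Ex'^2 .
$$

By (14), their product is at most one. This proves (15).

**Step 2: A union bound.** If the first failure occurs at $t$, then $\langle\omega,\delta_t\rangle>\rho/2$ for some $\omega$ in a fixed $1/2$-net of the sphere of size at most $5^d$. Taking $\theta=\varepsilon\omega/32$ in (15) gives

$$
\mathbb P\big(E_t,\ \langle\omega,\delta_t\rangle>\rho/2\big)\le e^{-\varepsilon\rho/128}=e^{-C_1\iota/128}.
$$

Take a union bound over $t$, $\omega$, and $q$. For large $C_1$, with probability at least $1-T^{-2}/2$, no rule fails in any block. This covers the data-dependent rule that is actually used. Since the fitted rule reproduces its target within $3/2$, part (a) follows.

**Step 3: Exchanging the sequences.** The live sequence and $X^{(4)}$, with their anchor draws, are independent and identically distributed. Apply (a) with their roles exchanged. The corrections made by that tracker sum to a point of $U_b$. Hence, with probability at least $1-T^{-2}/2$, every point of $(1-\varepsilon)Z_b$ is within $\rho+2$ of $U_b$. Multiplying by $1-\varepsilon$ gives (b). ∎

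#### C.3.4 Proof of Lemma 4

We have $\mathsf P_A\mathsf P_{A'}=\mathsf P_{A+A'}$. We also have $\mathsf M_b\mathsf P_Af\le\mathsf P_A\mathsf M_bf$, because a maximum of expectations is at most the expected maximum.

Let $f_b$ and $f_b'$ be the functions associated with $R$ and $R'$. We show that $f_b'\le\mathsf P_{R_b'-R_b}f_b$. This is an equality at $b=K+1$. If it holds at $b+1$, then

$$
f_b'\le\mathsf M_b\mathsf P_{R_b'-R_{b+1}}f_{b+1}
=\mathsf M_b\mathsf P_{R_b'-R_b}\mathsf P_{R_b-R_{b+1}}f_{b+1}
\le\mathsf P_{R_b'-R_b}f_b .
$$

Since $f_0$ is concave, Jensen's inequality gives $f_0'\le f_0$. ∎

#### C.3.5 Proof of Lemma 5

Write $D=y_1-\mu$, $s=\sum_be_b$, and $A=(1+1/n)\Omega$. The payoff is a function $F(y_1,e)$ of the initial forecast and the vector $e=(e_1,\dots,e_K)$. The $e_b$ are independent with laws $\mathcal N(0,A_b)$, but they are correlated with $y_1$.

For a deterministic starting point $y$, the terms $\Delta_b$ in (7) are martingale differences. Burkholder's inequality gives

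$$
\mathbb EF(y,e)=V_1(y),\qquad\|F(y,e)-V_1(y)\|_4\lesssim\sqrt{\operatorname{tr}\Omega}. \tag{16}
$$

**Step 1: The correlation acts only through $s$.** Let $\beta_b=e_b-\Omega_b\Omega^{-1}s$. We have $\operatorname{Cov}(e_b,s)=(1+1/n)\Omega_b$ and $\operatorname{Cov}(e_b,D)=-\Omega_b/n$. It follows that $(\beta_b)_b$ is uncorrelated with $(s,D)$, and hence independent of it.

Let $\Psi(y,s)$ be the average of $F(y,e)$ over $(\beta_b)_b$ with $s$ fixed. Since $s=\sum_bw_b-\mu-D$, its law given $D$ is $\mathcal N(-D,\Omega)$. Therefore

$$
\mathbb E[F(y_1,e)\mid D]=\int\Psi(y_1,\cdot)\,d\mathcal N(-D,\Omega). \tag{17}
$$

**Step 2: The reflected model.** For all $y$ and $h$,

$$
\int\Psi(y,\cdot)\,d\mathcal N(h,A)\le V_1(y+h), \tag{18}
$$

with equality at $h=0$. To see this, add $\Omega_b\Omega^{-1}h$ to each $e_b$. This shifts $s$ by $h$ and leaves every $\beta_b$ unchanged. The payoff becomes $g(y+h+\sum_bu_b+\sum_be_b)$, where $u_b$ still depends only on $e_1,\dots,e_{b-1}$. Its mean is at most the optimal value $V_1(y+h)$.

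Let $L_-$ and $L_+$ be the densities of $\mathcal N(-D,\Omega)$ and $\mathcal N(D,A)$ relative to $\nu=\mathcal N(0,A)$. The function $L_-+L_+-2$ has $\nu$-mean zero. Hence (16), (17), (18), and Cauchy–Schwarz give

$$
\mathbb E[F(y_1,e)\mid D]\ge2V_1(\mu+D)-V_1(\mu+2D)-O\big(\sqrt{\operatorname{tr}\Omega}\big)\,\|L_-+L_+-2\|_{L^2(\nu)} .
$$

By concavity, $2V_1(\mu+D)-V_1(\mu+2D)\ge V_1(\mu)$.

**Step 3: The first-order terms cancel.** Put $\kappa=1/(n+1)$ and $x=A^{-1/2}D\sim\mathcal N(0,\kappa I)$. After whitening, $L_-$ and $L_+$ are the densities of $\mathcal N(-x,(1-\kappa)I)$ and $\mathcal N(x,I)$ relative to the standard Gaussian measure. Gaussian integration gives, in $L^2(\nu)$,

$$
\|L_+\|^2=e^{|x|^2},\qquad
\|L_-\|^2=(1-\kappa^2)^{-d/2}e^{|x|^2/(1+\kappa)},\qquad
\langle L_-,L_+\rangle=e^{-(1+\kappa/2)|x|^2}.
$$

Using $\mathbb Ee^{c|x|^2}=(1-2c\kappa)^{-d/2}$, we obtain

$$
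\mathbb E\|L_-+L_+-2\|^2=(1-2\kappa)^{-d/2}+(1-\kappa)^{-d}+2(1+\kappa)^{-d}-4 .
$$

As a function of $\kappa$, the right side and its first derivative vanish at zero. Its second derivative is $O(d^2)$ on $[0,1/(4d)]$. It is therefore $O(d^2\kappa^2)$, and Step 2 gives the first claim.

**Step 4: The second moment.** By Step 1, the joint law of $(D,e)$ has density $L_-$ relative to the product of its marginals. This density has second moment $(1-\kappa)^{-d}\le2$. Cauchy–Schwarz and (16) give

$$
\mathbb E\big(F(y_1,e)-V_1(y_1)\big)^2\lesssim\operatorname{tr}\Omega .
$$

Finally, $|V_1(y_1)-V_1(\mu)|\le|D|$ and $\mathbb E|D|^2=\operatorname{tr}\Omega/n$. This proves the second claim. ∎
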